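\documentclass[12pt,twoside]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{\bf Optimal Trajectories of Rotation-Invariant Problems
in the Sense of Caputo\\ Can Span Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a regular classical variational problem, invariance under the
orthogonal group confines each extremal to a plane. We show that the
fractional Noether theorem cannot be improved so as to give any such
confinement, for any Caputo order $0<\alpha<1$, even for global
minimizers. Consider an isotropic kinetic energy, with positive second
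derivative and superlinear power growth, and leave the final point
free. If the energy is quadratic, then in every central potential each
minimizer starting off the origin stays on a ray. If it is not, then
for every $n$ there are a time-dependent central potential and an
initial point for which all minimizers span $\R^n$. We also construct
smooth, autonomous, invariant Lagrangians, uniformly convex in the
velocity, all of whose minimizers span $\R^n$.
\end{abstract}


\section{Introduction}

Conservation laws are useful because they make a problem smaller. The
oldest instance is motion in a central field. By Noether's theorem
\cite{Noether}, rotational symmetry makes the angular momentum
constant, and the motion therefore takes place in a plane through the
centre \cite{Arnold}. This holds in every dimension and for every
regular Lagrangian that is invariant under the orthogonal group. The
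form of the kinetic energy plays no role, and the Lagrangian may depend
on time.

For problems with Caputo derivatives, Euler--Lagrange equations were
obtained by Agrawal \cite{Agrawal}. Existence theorems and a maximum
principle can be found in \cite{BB,BOT}. Frederico and Torres \cite{FT}
attached to each symmetry of a Caputo optimal control problem a
``fractional conservation law''. Symmetries that change time turned out
to be delicate: a companion result of the same authors was disproved in
\cite{FM}, and corrected statements are given in \cite{AKPS,CS}. For
symmetries that leave time unchanged, such as rotations, the law of
\cite[Lemma~3.15]{FT} is valid. Laws of this type have been converted
into true constants of motion, written as integrals along the
trajectory \cite{AKPS,CS} or as infinite series \cite{BCG}. These
formulas do not tell whether the symmetry reduces the dimension of the
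motion, and we know of no earlier work that decides this.

Here we show that in general it does not, and we identify the
exception. For Lagrangians $f(|u|)+U(t,q)$ with $U$ central, under mild
assumptions on $f$, a bound on the dimension of the minimizers that is
independent of the ambient dimension exists if and only if $f$ is
quadratic (Theorem~\ref{thm:main}). The quadratic case is a consequence
of the well-known contraction property of fractional Sobolev seminorms.
The main point is the construction for all other $f$. For more general
regular Lagrangians, adding invariance under time translations does not
restore a bound (Theorem~\ref{thm:auto}). Nor is there an approximate
reduction: in a problem with linear dynamics and quadratic control
cost, restricting the state to a proper subspace can multiply the cost
by an arbitrarily large factor (Example~\ref{ex:gap}).

The reason is memory. After a fractional trajectory has made several
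short excursions, its radial motion alone carries enough information to
recover the angles between all of them. An invariant cost can therefore
prescribe these angles.


\section{Fractional Derivatives}
\label{sec:frac}

We fix $0<\alpha<1$ and work on $[0,1]$. Other intervals reduce to this
one by a translation and the substitution
$q(t)\mapsto T^{\alpha}q(t/T)$, which preserves the values of the
Caputo derivative.

\begin{definition}[Riemann--Liouville operators]
For $u\in L^1(0,1)$ we put
\[
I^\alpha u(t)=\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}u(s)\,ds,
\qquad
I_1^\alpha u(t)=\frac1{\Gamma(\alpha)}\int_t^1(s-t)^{\alpha-1}u(s)\,ds.
\]
The right Riemann--Liouville derivative is
${}_tD_1^\alpha=-\frac{d}{dt}I_1^{1-\alpha}$.
\end{definition}

\begin{definition}[Arcs and their Caputo derivatives]
An \emph{arc} with initial value $q_0\in\R^n$ is a function
$q=q_0+I^\alpha u$ with $u\in L^1((0,1);\R^n)$, extended by $q(t)=q_0$
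for $t\le0$. Its Caputo derivative is ${}_0^CD_t^\alpha q=u$. We
abbreviate it to $Dq$.
\end{definition}

\begin{remark}
A smooth function is an arc with initial value $q(0)$, and
$Dq=I^{1-\alpha}\dot q$ is the usual Caputo derivative. It is smooth if
$q$ is constant near $0$.
\end{remark}

We use three standard facts. Write $c_\alpha=\alpha/\Gamma(1-\alpha)$
and
\[
\Delta_hq(t)=q(t)-q(t-h),\qquad
T_\ell q(t)=c_\alpha\int_\ell^\infty\Delta_hq(t)\,\frac{dh}{h^{1+\alpha}}.
\]

\begin{itemize}
\item[(F1)] \emph{Marchaud's formula}
\cite[Theorems 13.1 and 13.2]{SKM}. Let $1\le\gamma<\infty$. A function
$q\in L^\gamma(0,1)$, extended by $q_0$, is an arc with initial value
$q_0$ and $Dq\in L^\gamma$ if and only if $T_\ell q$ converges in
$L^\gamma(0,1)$ as $\ell\to0$. The limit is $Dq$.

\item[(F2)] \emph{Compactness.} We have $\Delta_hq=K_h*Dq$, where
$K_h(t)=(t_+^{\alpha-1}-(t-h)_+^{\alpha-1})/\Gamma(\alpha)$ has norm
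$Ch^\alpha$ in $L^1(\R)$. Hence
\begin{equation}
\label{eq:shift}
\|\Delta_hq\|_{L^\gamma(0,1)}\le Ch^\alpha\|Dq\|_{L^\gamma(0,1)}.
\end{equation}
Suppose that the arcs $q_k$ have the same initial value and that $Dq_k$
is bounded in $L^\gamma$, $1<\gamma<\infty$. Then a subsequence
converges almost everywhere to an arc $q$, with $Dq_k\rightharpoonup Dq$
in $L^\gamma$. If $\alpha\gamma>1$, the arcs are continuous and the
convergence is uniform.

\item[(F3)] \emph{Lower semicontinuity} \cite{Ioffe}. If $L(t,q,u)$ is
continuous, bounded below and convex in $u$, then
$\int_0^1L(t,q,Dq)\,dt$ is lower semicontinuous for the convergence in
(F2).
\end{itemize}


\section{Main Results}

The main result is the dichotomy of Theorem~\ref{thm:main}. It is
followed by an autonomous construction (Theorem~\ref{thm:auto}). Both
concern the problem
\begin{equation}
\label{P}
\int_0^1L(t,q(t),u(t))\,dt\longrightarrow\min,\qquad
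{}_0^CD_t^\alpha q=u,\qquad q(0)=q_0\ne0,
\tag{$P$}
\end{equation}
posed over all arcs in $\R^n$, $n\ge2$, with initial value $q_0$. The
final point is free unless we say otherwise. As in \cite{FT},
$\partial_iL$ is the derivative of $L$ in its $i$th argument. Integrals
without limits are over $[0,1]$.

\begin{definition}[Invariance and dimension]
The Lagrangian is \emph{invariant} if $L(t,Oq,Ou)=L(t,q,u)$ for every
orthogonal matrix $O$. An arc is \emph{flat} if $q(t)$ lies, for almost
all $t\in[0,1]$, in a fixed hyperplane through the origin. Otherwise it
\emph{spans} $\R^n$.
\end{definition}

An almost everywhere limit of flat arcs is flat, because a subsequence
of the unit normals converges.

We first check that the minimizers we shall construct do satisfy the
fractional Noether theorem.

\begin{lemma}[Existence and the angular momentum law]
\label{lem:exist}
Let $L$ be of class $C^1$ and strictly convex in $u$. Suppose that
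$\partial_3L$ is bounded when $u$ is bounded and that, for some
$\gamma>1$ and $c,C>0$,
\begin{equation}
\label{eq:growth}
L\ge c|u|^\gamma-C,\qquad L(t,q,0)\le C,\qquad
|\partial_2L|\le C(1+|u|^{\gamma-1}).
\end{equation}
Then \eqref{P} has a minimizer. Along every minimizer, $q$, $u$ and
$p=-\partial_3L$ are continuous, and
\begin{equation}
\label{eq:EL}
{}_tD_1^\alpha p=\partial_2L,\qquad I_1^{1-\alpha}p(1)=0.
\end{equation}
If $L$ is invariant, then for every skew-symmetric matrix $\Omega$,
\begin{equation}
\label{eq:noether}
-\Omega q\cdot{}_tD_1^\alpha p+p\cdot{}_0^CD_t^\alpha(\Omega q)=0.
\end{equation}
\end{lemma}

\begin{proof}
Existence follows from (F2) and (F3). Vary $u$ by a bounded function
$h$ supported in a set where $u$ is bounded. Dominated convergence and
Fubini's theorem give
$\int(I_1^\alpha\partial_2L+\partial_3L)\cdot h=0$. Thus
$p=I_1^\alpha\partial_2L\in L^1$.

Convexity and \eqref{eq:growth} give $c|u|^\gamma\le2C+|p||u|$. Hence
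$|u|^{\gamma-1}\le C'(1+|p|)$ and $|p|\le C''(1+I_1^\alpha|p|)$.
Iterating the last inequality at least $1/\alpha$ times shows that $p$,
and so $u$, is bounded. Then $q$ and $p$ are continuous. So is $u$,
since $u(t)$ is the unique minimum point of
$v\mapsto L(t,q(t),v)+p(t)\cdot v$. Now \eqref{eq:EL} follows from
$p=I_1^\alpha\partial_2L$. The left side of \eqref{eq:noether} equals
$-\partial_2L\cdot\Omega q-\partial_3L\cdot\Omega u$, which is zero by
invariance.
\end{proof}

Equation \eqref{eq:noether} is the fractional conservation law
$\mathcal D_t^\alpha[p,\Omega q]=0$ of \cite[Lemma~3.15]{FT}, here with
a continuous multiplier instead of a $C^1$ one.

\begin{remark}
\label{rem:classical}
Let $\alpha=1$, and let $L$ be invariant and regular, that is, of class
$C^2$ with $\partial_3^2L$ positive definite. Then \eqref{eq:noether}
says that $q\wedge p$ is constant. If it is not zero, $q$ stays in the
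plane that it defines. If it is zero, $q$ stays on a line through the
origin, by invariance and uniqueness for the Hamiltonian system. With a
free final point we have $p(1)=0$, so the second case occurs.
\end{remark}

The next lemma compares the radial velocity with the derivative of the
radius. The identity in it is of the kind used in \cite{CC}. What
matters here is that the difference of the two is compact.

\begin{lemma}[Radial velocity]
\label{lem:radial}
Let $R_k$ be continuous scalar arcs with initial value $|q_0|>0$ that
converge uniformly to a positive function. Let $q_k$ be arcs with
initial value $q_0$ and $|q_k|=R_k$, converging as in {\rm(F2)}. Put
$\nu_k=q_k/R_k$. Then $\nu_k\cdot Dq_k-DR_k$ converges strongly in
$L^1(0,1)$.
\end{lemma}

\begin{proof}
We may assume $\gamma\le2$ and $R_k\ge c>0$. We have
\[
\nu_k(t)\cdot\Delta_hq_k(t)-\Delta_hR_k(t)
=\tfrac12R_k(t-h)\,|\Delta_h\nu_k(t)|^2=:g_k(t,h).
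\]
By (F1) and monotone convergence,
\[
\nu_k\cdot Dq_k-DR_k=c_\alpha\int_0^\infty g_k(\cdot,h)\,
\frac{dh}{h^{1+\alpha}}.
\]
For each $h$, the functions $g_k(\cdot,h)$ are uniformly bounded and
converge almost everywhere, hence in $L^1$. Moreover
$|\Delta_h\nu_k|\le\min\{2,2|\Delta_hq_k|/c\}$, so
$g_k\le C|\Delta_hq_k|^\gamma$. By \eqref{eq:shift},
$\|g_k(\cdot,h)\|_{L^1}\le C\min\{1,h^{\alpha\gamma}\}$. Since
$\gamma>1$, this bound is integrable against $h^{-1-\alpha}dh$, and
dominated convergence applies.
\end{proof}

Angles will be recovered from radial data by means of the following
observation.

\begin{lemma}[Products of memory kernels]
\label{lem:indep}
Let $\sigma<0$ not be an integer, let $t_1<\dots<t_N$, and put $k_0=1$
and $k_i(t)=(t-t_i)^\sigma$. The products $k_ik_j$,
$0\le i\le j\le N$, are linearly independent on every open interval
contained in $(t_N,\infty)$.
\end{lemma}

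\begin{proof}
We use induction, starting from the single function $k_0^2=1$. A linear
relation extends by analyticity to $(t_N,\infty)$. It has the form
$ck_N^2+Ak_N+B=0$, where $A$ is a combination of $k_0,\dots,k_{N-1}$ and
$B$ is a combination of their products. Both are analytic near $t_N$.
Letting $t\downarrow t_N$ gives $c=0$. If $A\not\equiv0$, then $Ak_N$
is asymptotic to a nonzero multiple of a non-integer power of $t-t_N$,
which is impossible for $-B$. So $A\equiv B\equiv0$. The induction
hypothesis applies to both, since $k_i=k_0k_i$.
\end{proof}

Fix a smooth function $\phi_0\ge0$ with integral $1$ and support in
$[-1,1]$. Given $0<t_1<\dots<t_N<1/4$, we write
\begin{equation}
\label{eq:bumps}
\phi_i(t)=\frac1\rho\,\phi_0\Big(\frac{t-t_i}\rho\Big),\qquad
S_i=[t_i-\rho,t_i+\rho],\qquad J=[\tfrac12,1].
\end{equation}
Here $\rho$ is always so small that the $S_i$ are disjoint and lie in
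$(0,1/4)$. The standard basis vectors are denoted by $e_i$.

We now construct a curve whose Caputo derivative is almost radial, and
whose radial data cannot be imitated by a flat arc. It is essential that
$\kappa$ below does not depend on $\delta$.

\begin{lemma}[Lower bound for flat arcs]
\label{lem:gap}
There is $\kappa=\kappa(n,\alpha)>0$ with the following property. For
every $\delta>0$ there is a smooth curve
$q^*:[0,1]\to\R^n\setminus\{0\}$, constant near $0$, such that, with
$r=|q^*|$, $\nu^*=q^*/r$ and $b=\nu^*\cdot Dq^*$,
\begin{itemize}
\item[\rm(a)] $\int|Dq^*-b\nu^*|^2\le\delta$;
\item[\rm(b)] every flat arc $q$ with initial value $q^*(0)$ and
$|q|=r$ satisfies $\int|Dq-b\,q/r|\ge\kappa$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The constant.} Fix $0<t_1<\dots<t_n<1/4$. For
$Q=(Q_1,\dots,Q_n)$ with $Q_i\in\R^n$, put
\[
M_Q(t)=c_\alpha\sum_{i=1}^nQ_i\,(t-t_i)^{-1-\alpha},\qquad
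\mu=|M_{(e_1,\dots,e_n)}|.
\]
If $|M_Q|=\mu$ on $J$, then squaring and applying Lemma~\ref{lem:indep}
shows that the $Q_i$ are orthonormal. By compactness,
\begin{equation}
\label{eq:kappa}
2\kappa:=\min\Big\{\int_J\big||M_Q|-\mu\big|\;:\;
|Q_i|\le1,\ \det Q=0\Big\}>0.
\end{equation}

\emph{The curve.} Let $z=\sum_i\phi_ie_i$. The function $D\phi_i$
vanishes to the left of $S_i$. To the right of $S_i$,
\[
D\phi_i(t)=-c_\alpha\int_{S_i}\phi_i(s)(t-s)^{-1-\alpha}ds<0.
\]
In particular $Dz\ne0$ to the right of $S_1$, and
$m:=|Dz|=\mu+O(\rho)$ on $J$. On $S_j$, the component of $Dz$
orthogonal to $e_j$ stays bounded as $\rho\to0$.

Choose a smooth unit vector field $\nu^*$ as follows. It equals $e_1$
on $[0,t_1]$ and $e_i$ on $S_i$. Elsewhere it equals $-Dz/|Dz|$, except
on transition intervals adjacent to the $S_i$ and disjoint from $J$.
For fixed $\rho$ the function $Dz$ is bounded. Taking the transition
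intervals short enough, we therefore get
\[
\int|Dz-(\nu^*\cdot Dz)\nu^*|^2\le C\rho
\]
with $C$ independent of $\rho$. Put
\[
q^*=z+\eps\nu^*=r\nu^*,\qquad r=\eps+\sum_i\phi_i.
\]
Since $Dq^*=Dz+\eps D\nu^*$, property (a) holds if first $\rho$ and
then $\eps$ are small. Also $b=-m+O(\eps)$ on $J$. In the rest of the
proof, the constants in $O(\eps)$ may depend on $\rho$, but not on
$\eps$, $\ell$ or $q$.

\emph{The lower bound.} Let $q$ be as in (b), and put $\nu=q/r$ and
$v=Dq-b\nu$. For $t\in J$ define
\[
M(t)=c_\alpha\sum_i\int_{S_i}\phi_i(s)\nu(s)(t-s)^{-1-\alpha}ds.
\]
Since $q=\eps\nu+\sum_i\phi_i\nu$, we have
$T_\ell q=\eps T_\ell\nu-M$ on $J$ for $\ell<1/4$. Let $g=M/m$ on $J$,
extended continuously by a constant to the left, and let $y=\nu-g$. The
supremum and the Lipschitz constant of $g$ are bounded independently of
$\eps$ and $q$. Hence $T_\ell g$ is bounded as well, and on $J$
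\begin{equation}
\label{eq:y}
\begin{split}
\eps T_\ell y&=T_\ell q+M+O(\eps)\\
&=(T_\ell q-Dq)+v-my+O(\eps).
\end{split}
\end{equation}
Let $\hat y=y/|y|$, with $\hat y=0$ where $y=0$. Then
$\hat y\cdot\Delta_hy\ge\Delta_h|y|$, and
$\big|\int_J\Delta_h|y|\big|\le2\|y\|_\infty\min\{h,1\}$. It follows
that
\[
\int_J\hat y\cdot T_\ell y\ge\int_JT_\ell|y|\ge-C\|y\|_\infty .
\]
Multiply \eqref{eq:y} by $\hat y$, integrate over $J$, and let
$\ell\to0$ using (F1). This gives
\[
\int_J|v|+O(\eps)\ge\int_Jm|y|=\int_J|m\nu-M|\ge\int_J\big|m-|M|\big|.
\]
The vectors $Q_i=\int\phi_i\nu$ have length at most $1$ and lie in a
hyperplane through the origin. Furthermore $M=M_Q+O(\rho)$ on $J$,
uniformly in $q$ and $\eps$. By \eqref{eq:kappa},
$\int_J|v|\ge2\kappa-O(\rho)-O(\eps)$. This is at least $\kappa$ if
first $\rho$ and then $\eps$ are small.
\end{proof}

\begin{definition}[Kinetic energies and central potentials]
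\label{def:kinetic}
A \emph{kinetic energy} of growth $\gamma>1$ is an even function
$f\in C^1(\R)\cap C^2(\R\setminus\{0\})$ such that
\[
f(0)=0,\qquad f''(s)>0\ \text{ for }s\ne0,\qquad
f(s)\ge c|s|^\gamma-C
\]
for some $c,C>0$. It is \emph{quadratic} if it is a constant multiple
of $s^2$. A \emph{central potential} is a $C^1$ function $U(t,q)$ that
depends on $q$ only through $|q|$, with $U$ and $\partial_2U$ bounded.
\end{definition}

The Lagrangian $f(|u|)+U(t,q)$ is invariant and satisfies the
hypotheses of Lemma~\ref{lem:exist}. The next two lemmas separate the
two cases of the dichotomy. The first uses rapid oscillation, as in the
relaxation of control problems, to produce a mean velocity without a
mean momentum.

\begin{lemma}[Non-quadratic energies]
\label{lem:osc}
Let the kinetic energy $f$ not be quadratic. Then there are $b_0>0$ and
a finite set $\Sigma\subset\R\setminus\{0\}$ such that, for every
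continuous $b:[0,1]\to[-b_0,b_0]$, some measurable functions
$w_k:[0,1]\to\Sigma$ satisfy
\[
w_k\to b\quad\text{and}\quad f'(w_k)\to0\qquad
\text{weakly-$*$ in }L^\infty .
\]
\end{lemma}

\begin{proof}
There are $s_1,s_2>0$ with $f'(s_1)/s_1\ne f'(s_2)/s_2$. Put
$\Sigma=\{\pm s_1,\pm s_2\}$. Since $f'$ is odd, the points
$(s,f'(s))$, $s\in\Sigma$, are the vertices of a nondegenerate
parallelogram centred at the origin. It contains a segment
$[-b_0,b_0]\times\{0\}$. Write $(b(j/k),0)$ as a convex combination of
the vertices. On $[j/k,(j+1)/k]$, let $w_k$ take the four values in the
corresponding proportions.
\end{proof}

The second lemma is the contraction property of the fractional
Dirichlet form (see \cite{FOT}), transferred to the one-sided
derivative on an interval.

\begin{lemma}[The quadratic energy]
\label{lem:modulus}
Let $q$ be an arc with any initial value $q_0$ and with $Dq\in L^2$.
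Then $|q|$ is an arc with initial value $|q_0|$, and
$\int(D|q|)^2\le\int|Dq|^2$. If equality holds, then $q_0$ and almost
all values of $q$ lie on one closed ray from the origin.
\end{lemma}

\begin{proof}
Extend $u=Dq$ by zero, so that $q=q_0+I^\alpha u$ is defined on all of
$\R$. Put
$[q]^2=\int_0^\infty\|\Delta_hq\|_{L^2(\R)}^2\,h^{-1-2\alpha}dh$. Since
$\widehat{K_h}(\xi)=(1-e^{-ih\xi})(i\xi)^{-\alpha}$, Plancherel's
theorem gives $[q]^2=A_\alpha\|u\|_{L^2}^2$ with a constant
$A_\alpha>0$.

Let $R=|q|$. Then $|\Delta_hR|\le|\Delta_hq|$, so $[R]\le[q]$. Put
$g=\widehat{\Delta_1R}/\widehat{K_1}$. As $\Delta_1$ and $\Delta_h$
commute, $\widehat{\Delta_hR}=\widehat{K_h}\,g$ for every $h$. It
follows that $g=\hat w$ with $w\in L^2(\R)$, that
$[R]^2=A_\alpha\|w\|^2_{L^2(\R)}$, and that $\Delta_hR=K_h*w$.

The functions $c_\alpha\int_\ell^{1/\ell}\Delta_hR\,h^{-1-\alpha}dh$
vanish on $(-\infty,0)$. They are obtained from $w$ by uniformly
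bounded Fourier multipliers that tend to $1$ almost everywhere as
$\ell\to0$. So $w=0$ on $(-\infty,0)$, and the relation
$\Delta_1R=K_1*w$ reads $R=|q_0|+I^\alpha w$ on $(0,1)$. Finally,
\[
A_\alpha\int_0^1w^2\le[R]^2\le[q]^2=A_\alpha\int_0^1|u|^2.
\]
Equality forces $q(t)\cdot q(s)=|q(t)||q(s)|$ for almost all
$(s,t)\in\R^2$, which gives the last assertion.
\end{proof}

\begin{theorem}[Dichotomy for central problems]
\label{thm:main}
Let $0<\alpha<1$ and $n\ge2$. Let $f$ be a kinetic energy of growth
$\gamma>1$ in the sense of Definition~\ref{def:kinetic}, and consider
\eqref{P} with $L=f(|u|)+U(t,q)$.
\begin{itemize}
\item[\rm(i)] Suppose that $f$ is quadratic. For every central
potential and every $q_0\ne0$, each minimizer lies on the closed ray
from the origin through $q_0$. If $\alpha>1/2$ and $q(1)$ is also
prescribed, each minimizer lies in a plane through the origin.

\item[\rm(ii)] Suppose that $f$ is not quadratic. There are a point
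$q_0\ne0$ and a central potential, rational in $t$ and $|q|^2$, such
that minimizers exist and every minimizer spans $\R^n$. If
$\alpha\gamma>1$, this can also be achieved with a suitable prescribed
value of $q(1)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Replacing $q$ by $|q|\,q_0/|q_0|$ does not change the potential
term. By Lemma~\ref{lem:modulus} it strictly lowers the kinetic term,
unless $q$ lies on the ray through $q_0$.

Now let $q(1)$ be prescribed, and let $q^\perp$ be the component of $q$
orthogonal to $q_0$. Choose a unit vector $e\perp q_0$ with
$q^\perp(1)=|q^\perp(1)|e$. Replacing $q^\perp$ by $|q^\perp|e$
preserves $|q|$ and both end points. By Lemma~\ref{lem:modulus}, applied
to $q^\perp$, a minimizer has $q^\perp$ on a ray.

(ii) \emph{Step 1: constants.} Take $\Sigma$ and $b_0$ from
Lemma~\ref{lem:osc}, and put
\[
F(u)=f(|u|),\qquad \Lambda(x)=\sqrt{1+x^2}-1.
\]
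There are $c_1,C_1>0$ such that, for all $s\in\Sigma$ and all unit
vectors $e$,
\begin{align}
F(u)&\ge f(s)+f'(s)(e\cdot u-s)+c_1\Lambda(|u-se|)
&&(u\in\R^n),\label{eq:low}\\
F(se+v)&\le f(s)+C_1|v|^2 &&(v\perp e,\ |v|\le1).\label{eq:up}
\end{align}
Indeed, $F$ is convex, $\nabla F(se)=f'(s)e$, and the Hessian of $F$ at
$se$ is positive definite. So $F$ exceeds its tangent plane at least
quadratically near $se$, and at least linearly farther away. This is
\eqref{eq:low}. Inequality \eqref{eq:up} holds because
$x\mapsto f(\sqrt{s^2+x})$ is Lipschitz on $[0,1]$.

Apply Lemma~\ref{lem:gap} with
\begin{equation}
\label{eq:delta}
\delta<\frac{c_1\kappa^2}{3C_1},
\end{equation}
and put $v^*=Dq^*-b\nu^*$, so that $v^*\perp\nu^*$. Fix $\eta>0$ with
$\eta|b|\le b_0$, $\eta|v^*|\le1$ and $\eta\kappa\le1$. Let
$q_0=\eta q^*(0)$.

\emph{Step 2: an oscillating radius.} Let $w_k$ be given by
Lemma~\ref{lem:osc} for the function $\eta b$. Put
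\[
z_k=I^\alpha(w_k-\eta b),\qquad R_k=\eta r+z_k,\qquad q_k^*=R_k\nu^*.
\]
By (F2), $z_k\to0$ uniformly, so $R_k>0$ for large $k$. We have
\[
T_\ell(z_k\nu^*)(t)=\nu^*(t)\,T_\ell z_k(t)
+c_\alpha\int_\ell^\infty z_k(t-h)\,\Delta_h\nu^*(t)\,
\frac{dh}{h^{1+\alpha}}.
\]
Since $\nu^*$ is bounded and Lipschitz, the last term converges
uniformly as $\ell\to0$ and is $O(\|z_k\|_\infty)$. By (F1), $q_k^*$ is
an arc with initial value $q_0$, and
\[
Dq_k^*=w_k\nu^*+\eta v^*+o(1)\quad\text{uniformly as }k\to\infty.
\]
By \eqref{eq:up} and Lemma~\ref{lem:gap}(a),
\begin{equation}
\label{eq:upper}
\int F(Dq_k^*)\le\int f(w_k)+C_1\eta^2\delta+o(1).
\end{equation}

\emph{Step 3: flat arcs with this radius cost more.} We claim that, for
all large $k$, every flat arc $q$ with initial value $q_0$ and
$|q|=R_k$ satisfies $\int F(Dq)>\int F(Dq_k^*)$.

Otherwise, for infinitely many $k$ there are such arcs $q_k$ with
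$\int F(u_k)\le\int F(Dq_k^*)$, where $u_k=Dq_k$. Then $u_k$ is bounded
in $L^\gamma$. Along a subsequence, $q_k$ converges as in (F2) to a flat
arc $q$ with $|q|=\eta r$. Put $\nu_k=q_k/R_k$ and $\nu=q/(\eta r)$.
Since $DR_k=w_k+\eta(Dr-b)$, Lemma~\ref{lem:radial} shows that
$\nu_k\cdot u_k-w_k$ converges strongly in $L^1$. As $f'(w_k)\to0$
weakly-$*$, we get
\[
\int f'(w_k)(\nu_k\cdot u_k-w_k)\longrightarrow0.
\]
Integrate \eqref{eq:low} with $s=w_k$, $e=\nu_k$ and $u=u_k$, and
compare with \eqref{eq:upper}. The result is
\begin{equation}
\label{eq:excess}
c_1\limsup_{k}\int\Lambda(|u_k-w_k\nu_k|)\le C_1\eta^2\delta.
\end{equation}
On the other hand, $\nu_k\to\nu$ boundedly and almost everywhere. Hence
$u_k-w_k\nu_k\rightharpoonup Dq-\eta b\nu$ in $L^1$. By
Lemma~\ref{lem:gap}(b), applied to $q/\eta$, this limit has $L^1$ norm
at least $\eta\kappa$. Jensen's inequality and the weak lower
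semicontinuity of the norm give
\[
\liminf_k\int\Lambda(|u_k-w_k\nu_k|)\ge\Lambda(\eta\kappa)
\ge\frac{\eta^2\kappa^2}{3}.
\]
This contradicts \eqref{eq:excess} and \eqref{eq:delta}, and the claim
is proved.

\emph{Step 4: the potential.} Fix a large $k$, and put
$E=\int F(Dq_k^*)$. For $\lambda\ge1$, choose a polynomial $P_\lambda$
with $|P_\lambda-R_k^2|\le1/\lambda$ on $[0,1]$. Define the central
potential
\begin{equation}
\label{eq:U}
U_\lambda(t,q)=\lambda\,\theta\big(|q|^2-P_\lambda(t)\big),\qquad
\theta(x)=\frac{x^2}{1+x^2}.
\end{equation}
Minimizers exist by Lemma~\ref{lem:exist}. Comparison with $q_k^*$
shows that their cost is at most $E+1/\lambda$.

Suppose that there is a flat minimizer for each $\lambda$ in a sequence
tending to infinity. A subsequence converges as in (F2) to a flat arc
$q$. Along these minimizers,
$\int\theta(|q|^2-P_\lambda)\le(E+1)/\lambda$, so the limit satisfies
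$|q|=R_k$. By (F3), $\int F(Dq)\le E$. This contradicts Step~3. Hence,
for large $\lambda$, every minimizer spans $\R^n$.

If $\alpha\gamma>1$, we may add the condition $q(1)=q_k^*(1)$. It is
preserved by the convergence in (F2), so minimizers still exist, and
Step~4 is unchanged.
\end{proof}

\begin{remark}
The potentials in (ii) depend on time. For $\alpha=1$ this would make no
difference (Remark~\ref{rem:classical}). We do not know whether (ii)
holds with potentials independent of $t$. Part (i) is a statement about
minimizers, and we make no claim about other extremals.
\end{remark}

If the Lagrangian is not required to split into kinetic and potential
terms, the dependence on time can be removed. The radius then serves as
a clock.

\begin{theorem}[Autonomous problems]
\label{thm:auto}
Let $0<\alpha<1$ and $n\ge2$. There is an invariant Lagrangian
$L=L(q,u)$ of class $C^\infty$, with $\partial_3^2L\ge c\,\mathrm{Id}$
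for some $c>0$ and satisfying the hypotheses of Lemma~\ref{lem:exist}
with $\gamma=2$, such that every minimizer of \eqref{P} with $q_0=e_n$
spans $\R^n$.
\end{theorem}

\begin{proof}
Let $d=n-1$, and write $v=(v',v_n)\in\R^d\times\R$.

\emph{Step 1: a finite-dimensional problem.} We use a standard extreme
correlation matrix of rank $d$ (cf.\ \cite{GPW}). Let $a_1,\dots,a_N$
be the unit vectors $e_i$ and $(e_i+e_j)/\sqrt2$, $i<j$, of $\R^d$. Let
$\Pi$ be the orthogonal projection of $\R^N$ onto
$\{(a_i\cdot x)_{i=1}^N:x\in\R^d\}$. For $Q_1,\dots,Q_N$ in the closed
unit ball of $\R^d$,
\[
\sum_{i,j}\Pi_{ij}\,Q_i\cdot Q_j\le\sum_i|Q_i|^2\le N.
\]
Equality holds throughout exactly when $Q_i=Aa_i$ for a linear map $A$
with $|Aa_i|=1$ for all $i$. By the choice of the $a_i$, this means that
$A$ is orthogonal. So the left side equals $N$ for $Q_i=a_i$. By
compactness there is $\kappa_1>0$ such that it is at most
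$N-3\kappa_1$ whenever the $Q_i$ do not span $\R^d$.

\emph{Step 2: a quadratic functional.} Fix $0<t_1<\dots<t_N<1/4$, and
put $g_i(t)=(t-t_i)^{\alpha-1}/\Gamma(\alpha)$ on $J$. By
Lemma~\ref{lem:indep}, there is $V\in C_c^\infty(\frac12,1)$ with
\[
\int_J Vg_i=0,\qquad\int_J Vg_ig_j=-2\Pi_{ij}\qquad(1\le i,j\le N).
\]
The function $\omega=I_1^\alpha V$ is smooth on $[0,\frac12)$ and
vanishes at each $t_i$. For a bounded function $v$ with any number of
components, put $y=I^\alpha v$ and
\[
B(v)=\int V\Big(\tfrac12|y|^2-I^\alpha(y\cdot v)\Big)
=\int\Big(\tfrac12V|y|^2-\omega\,y\cdot v\Big).
\]
This functional is Lipschitz on bounded subsets of $L^\infty$.

Let $\phi=\sum_i\phi_i$, with $\phi_i$ as in \eqref{eq:bumps}. Suppose
that $v'$ is $\R^d$-valued and $|v'|\le\phi$. The vectors
$Q_i=\int_{S_i}v'$ lie in the unit ball. On $J$ we have
$I^\alpha v'=\sum_iQ_ig_i+O(\rho)$. On the $S_i$ we have
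$I^\alpha v'=O(\rho^{\alpha-1})$ and $\omega=O(\rho)$. Therefore
\[
B(v')=-\sum_{i,j}\Pi_{ij}\,Q_i\cdot Q_j+O(\rho^\alpha),
\]
uniformly in $v'$. Fix $\rho$ so that the error is at most $\kappa_1$.
Let $a(t)$ be a piecewise constant unit vector of $\R^d$, equal to $a_i$
on $S_i$. By Step~1,
\begin{equation}
\label{eq:B}
B(\phi a)\le-N+\kappa_1,\qquad\text{while}\qquad B(v')\ge-N+2\kappa_1
\end{equation}
whenever $|v'|\le\phi$ and $v'$ takes values in a proper subspace of
$\R^d$.

\emph{Step 3: an autonomous problem with constraints.} Let
$\tau(t)=I^\alpha1=t^\alpha/\Gamma(1+\alpha)$. Since $\phi$ and $V$
vanish near $0$ and $1$, there are $\Phi,W\in C^\infty(\R)$, with
$\Phi\ge0$ and with $\Phi$ and $W'$ compactly supported, such that
$\Phi(\tau(t))=\phi(t)$ and $W'(\tau(t))=V(t)$. Put
\[
H=2(1+\|\Phi\|_\infty),\qquad X(q)=\frac{|q|^2-1}{2\eps},\qquad
|q\wedge v|^2=|q|^2|v|^2-(q\cdot v)^2,
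\]
where $0<\eps\le\Gamma(1+\alpha)/(2H)$. Write an arc as
$q=e_n+\eps y$ with $y=I^\alpha v$. Call it \emph{constrained} if,
almost everywhere,
\begin{equation}
\label{eq:constr}
|v|\le H,\qquad q\cdot v=1,\qquad|q\wedge v|\le\Phi(X(q)).
\end{equation}
The first condition alone makes $q$ continuous, with
$|q-e_n|\le\frac12$.

For a constrained arc we have $v_n=1-\eps\,y\cdot v$, and so
\[
X(q)=y_n+\tfrac\eps2|y|^2
=\tau+\eps\Big(\tfrac12|y|^2-I^\alpha(y\cdot v)\Big).
\]
Also $B(v)=B(v')+B(v_n)$ and $|v'|=|e_n\wedge v|$. Hence, uniformly over
constrained arcs,
\begin{equation}
\label{eq:expand}
\begin{gathered}
|v'|\le\phi+O(\eps),\\
\int W(X(q))=\int W(\tau)+\eps B(1)+\eps B(v')+O(\eps^2).
\end{gathered}
\end{equation}

Suppose that a constrained arc is flat. By continuity its hyperplane
contains $e_n$, so $v'$ takes values in a proper subspace of $\R^d$.
Shortening $v'$ by $O(\eps)$ brings it under the bound $\phi$. Thus
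\eqref{eq:B} gives $B(v')\ge-N+2\kappa_1-O(\eps)$.

For comparison, let $\pi_q$ be the orthogonal projection onto the
orthogonal complement of $q$, and consider the feedback
\[
v=\frac q{|q|^2}+\frac{\Phi(X(q))}{|q|}\,\pi_q\,a(t).
\]
On the ball $|q-e_n|\le\frac12$ it is Lipschitz in $q$ and satisfies
\eqref{eq:constr}. The Picard iterates for the Volterra equation
$q=e_n+\eps I^\alpha v$ stay in this ball and converge to a constrained
arc $\bar q$. For this arc $v'=\phi a+O(\eps)$, so
$B(v')\le-N+\kappa_1+O(\eps)$. In view of \eqref{eq:expand}, we can fix
$\eps$ so small that
\begin{equation}
\label{eq:strict}
\int W(X(q))>\int W(X(\bar q))\quad
\text{for every flat constrained arc }q.
\end{equation}

\emph{Step 4: removing the constraints.} Let $\chi$ be smooth, convex
and nondecreasing, zero exactly on $(-\infty,0]$, and affine on
$[1,\infty)$. Let $\zeta\in C_c^\infty(\R)$ be nonnegative and equal to
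$1$ on $[0,4]$. With $v=u/\eps$ and $\Lambda(x)=\sqrt{1+x^2}-1$, put
\begin{align*}
\Psi(q,v)&=\chi(|v|^2-H^2)+\zeta(|q|^2)\,\Lambda(q\cdot v-1)\\
&\quad+\zeta(|q|^2)\,
\chi\big(\Lambda(|q\wedge v|)-\Lambda(\Phi(X(q)))\big),\\
L_\lambda(q,u)&=W(X(q))+\lambda^{-1}|v|^2+\lambda\Psi(q,v).
\end{align*}
The function $\Psi$ is smooth, invariant, nonnegative and convex in
$v$. It satisfies $\Psi\ge c|v|^2-C$, and its first derivatives are
$O(1+|v|)$. So $L_\lambda$ has all the structural properties stated in
the theorem. Moreover, $\int\Psi=0$ along an arc exactly when the arc is
constrained.

Every minimizer for $L_\lambda$ satisfies
\[
\int W(X(q))+\lambda\int\Psi(q,v)\le\int W(X(\bar q))+H^2/\lambda.
\]
Suppose that flat minimizers exist along a sequence $\lambda\to\infty$.
Since $W$ is bounded, $\int\Psi\to0$ along them, and their derivatives
are bounded in $L^2$. By (F2) and (F3), a subsequence converges to a
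flat constrained arc $q$ with $\int W(X(q))\le\int W(X(\bar q))$. This
contradicts \eqref{eq:strict}. We may therefore take $L=L_\lambda$ with
$\lambda$ large.
\end{proof}


\section{Illustrative Examples}

One might hope that the classical reduction survives at least when the
kinetic energy is nearly quadratic, or at least up to a bounded loss in
the cost. For $0<\alpha<1$ we find instead that
\begin{itemize}
\item[(i)] arbitrarily small changes of the quadratic energy remove
every bound on the dimension (Example~\ref{ex:power});
\item[(ii)] the loss caused by restricting the motion to a proper
subspace can be arbitrarily large (Example~\ref{ex:gap}).
\end{itemize}

\begin{example}
\label{ex:power}
Fix any $\eps>0$ and let
\[
L=\tfrac12|u|^2+\eps|u|^4+U(t,q),
\]
with $U$ a smooth central potential. For $\alpha=1$, every minimizer of
\eqref{P} moves on a line (Remark~\ref{rem:classical}). For
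$0<\alpha<1$ and every $n$, Theorem~\ref{thm:main} provides $U$ and
$q_0$ for which all minimizers span $\R^n$. By Lemma~\ref{lem:exist},
these minimizers nevertheless satisfy all $n(n-1)/2$ angular momentum
laws \eqref{eq:noether}. The theorem also applies to the energies
$|u|^\gamma$, $1<\gamma<\infty$. Among them, only $\gamma=2$ admits a
bound on the dimension of minimizers that is valid for all $n$ and all
central potentials.
\end{example}

\begin{example}
\label{ex:gap}
Consider the invariant optimal control problem
\begin{gather*}
\int_0^1\big(|v(t)|^2+U(t,q(t))\big)\,dt\longrightarrow\min,\\
{}_0^CD_t^\alpha q=\beta(t)\,q+v,\qquad q(0)=q_0\ne0,
\end{gather*}
where $\beta$ is a scalar function and $U\ge0$ is a central potential.
For $\alpha=1$, replacing $q$ by $|q|\,q_0/|q_0|$ never raises the cost,
so one dimension suffices. We claim that for $0<\alpha<1$, every $n\ge2$
and every $K>0$, there are smooth $\beta$ and $U$ and a point $q_0$
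such that
\begin{itemize}
\item some process costs at most $\kappa^2/(2K)$;
\item every process with a flat trajectory costs at least $\kappa^2/2$.
\end{itemize}
Here $\kappa$ is the constant of Lemma~\ref{lem:gap}.

To see this, apply that lemma with $\delta=\kappa^2/(2K)$. Take
$\beta=b/r$, $q_0=q^*(0)$ and $U=\lambda\,\theta(|q|^2-r(t)^2)$, with
$\theta$ as in \eqref{eq:U}. The trajectory $q^*$ costs at most
$\delta$.

Suppose that flat trajectories of cost less than $\kappa^2/2$ exist
along a sequence $\lambda\to\infty$. Their derivatives solve
$Dq-\beta I^\alpha Dq=\beta q_0+v$. The Volterra operator
$1-\beta I^\alpha$ is invertible on $L^2$, so these derivatives are
bounded in $L^2$. By (F2) and (F3), we obtain in the limit a flat arc
with $|q|=r$ and
\[
\Big(\int|Dq-b\,q/r|\Big)^2\le\int|Dq-\beta q|^2\le\frac{\kappa^2}{2}.
\]
This contradicts Lemma~\ref{lem:gap}(b). So the claim holds for all
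large $\lambda$.
\end{example}


\end{document}
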